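# Exact Detection Limits for Edge Jumps in Linearly Drifting Gaussian Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji et al. (2020) test for sudden changes in a Gaussian graphical model that may also drift continuously. Their simulated null is the simplest drift of this kind, a straight line between two precision matrices. We determine the best possible asymptotic power against a jump in one edge under this null. Although the null is parametric, in high dimensions it does not permit the parametric rate.

Suppose there are $n$ independent, equally spaced observations of $p\ge n^2$ nodes, with $\log p=n^{o(1)}$, a well-conditioned precision matrix at the middle of the time course, and no sparsity. Then the drift multiplies the classical two-sample variance by asymptotically $\frac12\log n$, at every fixed interior jump time. If the slope may change at the jump, the factor is $(\log n)^2/(2\pi^2)$. We also give the constants for bounded drift and for sparse graphs whose effective degree exceeds $\sqrt n$ polynomially. Without sparsity, we obtain the exact detection boundary when the edge is unknown. The lower bounds use many undetectable, linearly drifting edges to imitate a step. Polynomial-time tests come arbitrarily close to these limits.

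## 1 INTRODUCTION

A network observed over time may change both gradually and suddenly. A test for sudden changes must give up some power to tolerate the gradual ones. This paper computes that loss when every entry of the precision matrix drifts linearly.

### 1.1 Motivation

The dGCI test of Ji et al. (2020) compares de-biased estimates of the precision matrix from a left and a right window. Its level is studied under smooth drift and strong sparsity. The bandwidth must satisfy $h=o(n^{-1/3})$, so the estimated jump has variance of order $1/(nh)\gg n^{-2/3}$. No optimality result is given.

The simulations in that paper interpolate precision matrices linearly, over the whole time course under the null and segment by segment under the alternative. How much better could a test do if it knew this? For fixed $p$ the model is regular and parametric, and variance of order $1/n$ is attainable. We ask whether this survives in high dimensions, and whether sparsity is needed.

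### 1.2 Related Works

For piecewise constant covariance, Avanesov and Buzun (2018) give a bootstrap test and Moen (2024) gives minimax testing rates. Cai et al. (2013) study the two-sample maximum statistic. Zhao et al. (2014) show that a sparse difference of precision matrices can be estimated even when neither matrix is sparse. These models have no drift.

Wang and Kolar (2014) and Lu et al. (2018) develop inference for smoothly varying sparse graphs without jumps. Xu et al. (2019) allow both features and consistently locate covariance jumps whose size is bounded away from zero. Wu and Zhou (2019) study jumps in a univariate smooth trend. We know of no earlier result that determines the cost of linear drift in a high-dimensional graph.

Several ingredients below are known.

- Estimation of analytic functions has logarithmic losses with sharp constants (Golubev et al., 1996).
- Conformal changes of variable improve polynomial methods (Hale and Trefethen, 2008).
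- The correspondence between resolvents and Cauchy transforms is classical (Donoghue, 1974).
- Hiding weak edges by randomizing them follows Ingster et al. (2010) and Ren et al. (2015). The latter obtain in this way the term $s\log p/n$ in the error of estimating one edge.

The new step is to hide groups of neighbors that drift at different speeds. Together they generate an entire class of analytic nuisance functions, and this class determines the optimal constant.

### 1.3 Linearly Drifting Gaussian Graphical Models

We rescale time to $[-1,1]$ and use equally spaced frames, as in an fMRI scan. The observations are independent:
$$X_i\sim N_p(0,\Sigma(t_i)),\qquad \Sigma(t)=\Theta(t)^{-1},\qquad t_i=-1+\frac{2i-1}{n}.$$
Fix $\rho>1$ and $\kappa\in(0,1]$. The null class $\mathcal U$ consists of the paths $\Theta(t)=A+tB$ with
$$\rho^{-1}I\preceq A\preceq\rho I,\qquad -\kappa A\preceq B\preceq\kappa A,\qquad \|\Theta_j(t)\|_0\le s,\qquad\|\Theta_j(t)\|_1\le M$$
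for every column $\Theta_j(t)$ and every $t\in[-1,1]$. The parameters $s$ and $M$ have the same roles as in Ji et al. (2020). *No sparsity* means $s=p$ and $M=\infty$. With $\kappa=1$, the condition on $B$ says only that $\Theta(t)$ is positive definite on $(-1,1)$.

Let $J=e_je_k^T+e_ke_j^T$ for $j\ne k$. Under the alternative, the precision matrix follows $\Theta^-\in\mathcal U$ for $t<\tau$ and $\Theta^+\in\mathcal U$ for $t\ge\tau$. We consider two models.

- **Model P (parallel paths).** $\Theta^+(t)-\Theta^-(t)=\delta J$ for all $t$.
- **Model F (free slopes).** $\Theta^+(\tau)-\Theta^-(\tau)=\delta J$, and the slopes may differ.

The standardized jump is
$$\Delta=\delta\big/\{\Theta^-_{jj}(\tau)\Theta^-_{kk}(\tau)+\Theta^-_{jk}(\tau)^2\}^{1/2}.$$
Our benchmark is $v_0(\tau)=4/\{n(1-\tau^2)\}$. Asymptotically this is the two-sample variance $1/n_-+1/n_+$, where $n_\pm$ count the frames on the two sides of $\tau$.

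### 1.4 Our Contributions

Define the effective degree $s_*=\min\{s,M\sqrt n,n\}$. Assume that it exceeds $\sqrt n$ by a polynomial factor, that $p\ge s_*^2$, and that $\log p=n^{o(1)}$.

1. For a given edge and time, we find the limiting minimax power. The variance $v_0$ is inflated by an explicit multiple of $\log(s_*/\sqrt n)$ in Model P, and of its square in Model F.
2. For an unknown edge and $p^{o(1)}$ candidate times (at most $n$), we find the detection boundary within a factor $\sqrt2$. It is exact if there is no sparsity or if $p$ is superpolynomial in $n$.
3. We give tests approaching these bounds. Without sparsity they need no estimate of a precision matrix.

## 2 METHODS

In this section $\kappa<1$. For $\kappa=1$, keep only the frames with $|t|\le\kappa''$, where $\kappa''<1$ is close to one, and rescale time. This gives the same problem with drift bound $\kappa''$.

Write $s_*=n^{a+o(1)}$, and fix a tuning constant $b>a-\frac12$. Candidate jump times lie in $[-\tau_0,\tau_0]$ for a fixed $\tau_0<1$.

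### 2.1 Test Statistic for Graph Change

#### 2.1.1 A Conformal Change of Time

Under the null, $\Sigma(z)=(A+zB)^{-1}$ is analytic on
$$\mathcal D=\mathbb C\setminus\{x\in\mathbb R:|x|\ge1/\kappa\}.$$
For an interval $I=[x_0,x_1]\subseteq[-1,1]$, put $\omega_I(x)=|(x-x_0)(x-x_1)(1-\kappa^2x^2)|^{-1/2}$ and
$$\Pi_I=\int_I\omega_I,\qquad\Gamma_I=\int_{x_1}^{1/\kappa}\omega_I,\qquad R_I=e^{\pi\Gamma_I/\Pi_I}.$$
Define
$$\vartheta_I(t)=\frac{\pi}{\Pi_I}\int_t^{x_1}\omega_I,\qquad y_I(t)=\cos\vartheta_I(t),\qquad d_I=\Big\lceil\frac{b\log n}{\log R_I}\Big\rceil .\tag{1}$$
We approximate the drift on $I$ by polynomials of degree about $d_I$ in the new time $y_I$.

#### 2.1.2 Weights

In Model P take $I=[-1,1]$, drop the subscript, and let $\vartheta_0=\vartheta(\tau)$. Remove the first terms of the cosine series of a step:
$$h(t)=1\{t\ge\tau\}-\frac{\vartheta_0}{\pi}-\frac2\pi\sum_{l=1}^d\frac{\sin(l\vartheta_0)}{l}\cos(l\vartheta(t)).\tag{2}$$
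Set
$$w_0(t)=\pi d\,h(t)\,|\vartheta'(t)|\,\frac{\sin^2\vartheta(t)}{\sin^2\vartheta_0}.$$
Obtain $w$ by adding to $w_0$ the affine function that makes $\int w\ell=0$ for every affine $\ell$.

In Model F let $I_-=[-1,\tau]$ and $I_+=[\tau,1]$. Put $y_-=y_{I_-}$ and $y_+=-y_{I_+}$, so that $y_\pm(\tau)=1$. With the Legendre polynomials $P_l$ and $d_\pm=d_{I_\pm}$, set
$$K_d=\sum_{l=0}^d(l+\tfrac12)P_l,\qquad w_0(t)=\pm K_{d_\pm}(y_\pm(t))\,|y_\pm'(t)|\quad\text{on }I_\pm .$$
Obtain $w$ by adding, on each side, the affine function that makes $\int_{I_\pm}w\ell=\pm\ell(\tau)$ for every affine $\ell$.

#### 2.1.3 Responses and Normalization

If $a=1$, retain all frames and use $Y_i=X_{ij}X_{ik}$.

If $a<1$, set aside every $\lceil\log n\rceil$-th frame. From the $n'$ such frames with $t_i<-\tau_0$, compute their mean time $\bar t$ and the average $\widehat H$ of $\xi_i\xi_i^T$, where $\xi_i=(X_i,t_iX_i)\in\mathbb R^{2p}$. Following CLIME (Cai et al., 2011), solve
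$$\min_{\gamma=(\gamma_0,\gamma_1)}\|\gamma\|_1\quad\text{subject to}\quad\|\widehat H\gamma-(e_j,\bar te_j)\|_\infty\le\lambda=C\sqrt{\log(np)/n'}.\tag{3}$$
Put $\tilde\theta_j^-(t)=\hat\gamma_0+t\hat\gamma_1$. Define $\tilde\theta^+_j$ likewise from the frames set aside with $t_i>\tau_0$.

In Model P use $\hat\theta_j^\pm=\tilde\theta_j^-$. In Model F use
$$\hat\theta_j^-=\tilde\theta_j^-,\qquad \hat\theta_j^+(t)=\tilde\theta_j^+(t)-\tilde\theta_j^+(\tau)+\tilde\theta_j^-(\tau).$$
The two estimates agree at $\tau$, which prevents their errors from creating a false jump. For each retained frame, evaluate the estimate for its side at $t_i$ and form the de-biased response
$$Y_i=e_k^T\hat\theta_j+e_j^T\hat\theta_k-(\hat\theta_j^TX_i)(\hat\theta_k^TX_i).$$

In both cases let $\hat\sigma^2$ be the sample variance of the $Y_i$ with $\tau-n^{-1/4}\le t_i<\tau$. Summing over retained frames, define
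$$T_{jk}(\tau)=\frac{\sum_iw(t_i)Y_i}{\hat\sigma\{\sum_iw(t_i)^2\}^{1/2}}.\tag{4}$$

### 2.2 Hypothesis Testing

**Algorithm 1: Test for a jump under linear drift.**

*Input:* the data, the class parameters, the constant $b$, a set of edges, a finite set $\mathcal T$ of candidate times, and a critical value.

1. If $a<1$, solve (3) for each node involved.
2. Compute (4) for each edge and each $\tau\in\mathcal T$.
3. Reject if some $|T_{jk}(\tau)|$ exceeds the critical value.

For one edge and one time, the critical value is a normal quantile. For all edges, it is slightly above $\{2\log(p^2|\mathcal T|)\}^{1/2}$.

## 3 THEORETICAL RESULTS

We let $n\to\infty$ with $\rho$ and $\kappa$ fixed. Proofs are in the supplementary notes.

**Assumption 1.** $s_*=n^{a+o(1)}$ for some $a\in(\frac12,1]$, $p\ge s_*^2$, and $\log p=n^{o(1)}$.

For $\kappa<1$ define
$$v_{\rm P}(\tau,L)=\frac{2\pi L}{n\,\Gamma_{[-1,1]}\sqrt{(1-\tau^2)(1-\kappa^2\tau^2)}},$$
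$$v_{\rm F}(\tau,L)=\frac{2L^2}{n(1-\kappa^2\tau^2)}\left\{\frac1{(1+\tau)\Gamma_{I_-}^2}+\frac1{(1-\tau)\Gamma_{I_+}^2}\right\}.$$
Here $\Gamma_{[-1,1]}$ is the complementary complete elliptic integral $K'(\kappa)$. For $\kappa=1$ we use the limits as $\kappa\uparrow1$, which are
$$v_{\rm P}=L\,v_0(\tau),\qquad v_{\rm F}=\frac{2L^2}{\pi^2}\,v_0(\tau).\tag{5}$$
Write $v$ for the function belonging to the model under study, and put $v_n(\tau)=v(\tau,\log(s_*/\sqrt n))$.

The first theorem says that the best worst-case power is that of a single normal observation with variance $v_n(\tau)$.

**Theorem 1.** *Suppose Assumption 1 holds. Fix either model, an edge $(j,k)$, a time $\tau\in(-1,1)$, a level $\alpha\in(0,1)$, and $x>0$. Let $z=\Phi^{-1}(1-\alpha/2)$. Then*
$$\lim_{n\to\infty}\ \sup_{\psi}\ \inf_{|\Delta|\ge x\sqrt{v_n(\tau)}}E\psi=\Phi(x-z)+\Phi(-x-z).$$
*The supremum is over all tests of level $\alpha$ on $\mathcal U$. The infimum is over the alternatives with a jump of the stated size at that edge and time.*

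The second theorem concerns the global test. Let $p_*=p$ if there is no sparsity, and $p_*=p/s_*$ otherwise.

**Theorem 2.** *Suppose Assumption 1 holds. Fix either model and $\eta\in(0,1)$.*

*(a) Let $\mathcal T\subset[-\tau_0,\tau_0]$ have at most $n$ points. Algorithm 1 can be tuned so that its size tends to zero and its power tends to one, uniformly over jumps at any edge and any $\tau\in\mathcal T$ with*
$$|\Delta|\ge(1+\eta)\sqrt{2v_n(\tau)\log(p^2|\mathcal T|)}.$$

*(b) Fix $\tau\in(-1,1)$, and consider the jumps at time $\tau$, at an unknown edge, with*
$$|\Delta|\ge(1-\eta)\sqrt{4v_n(\tau)\log p_*}.$$
*For every test, the size plus the largest type II error is at least $1-o(1)$.*

**Corollary 1.** *Suppose $\kappa=1$, there is no sparsity, $p\ge n^2$, and $\log p=n^{o(1)}$. Then*
$$\frac{v_n(\tau)}{v_0(\tau)}=\frac{\log n}{2}\quad\text{in Model P},\qquad\frac{v_n(\tau)}{v_0(\tau)}=\frac{(\log n)^2}{2\pi^2}\quad\text{in Model F}.$$
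*If $\log|\mathcal T|=o(\log p)$, both bounds of Theorem 2 give the boundary $\Delta^2=4v_n(\tau)\log p$.*

This follows by putting $L=\frac12\log n$ in (5).

**Remark.** Since $p_*\ge\sqrt p$, the two boundaries in Theorem 2 differ asymptotically by a factor of at most $\sqrt2$ whenever $\log|\mathcal T|=o(\log p)$. If $\log p/\log n\to\infty$, they agree for all $s$ and $M$ allowed by Assumption 1, even when every frame in $[-\tau_0,\tau_0]$ is a candidate time.

## 4 DISCUSSION

For linear drift and a jump in one edge, the polynomial loss $1/h$ of a window method can be reduced to a logarithmic one, and sparsity can be dropped. Under Assumption 1, the remaining loss cannot be reduced even by a constant factor. The reason is that marginalization does not preserve linearity: a pair of nodes with many weak neighbors has a marginal precision matrix that ranges over a class of analytic functions.

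Our null is smaller than the twice differentiable null of Ji et al. (2020), so Algorithm 1 does not replace their test when the drift is nonlinear. We do not treat simultaneous jumps in many edges, and we do not determine the limit when $p<s_*^2$. The constants are asymptotic. At the 3539 frames of their application, $\frac12\log n$ is only about 4, so lower-order terms may matter.

## SUPPLEMENTARY NOTES

Constants $c,C$ may depend on the fixed parameters, but not on $n,p,s,M$. All auxiliary maps depend continuously on $\tau$, so the estimates are uniform for $|\tau|\le\tau_0$. We write $\sim$ for asymptotic equivalence.

### A Analytic Lemmas

Let $\kappa<1$. Let $\mathcal E_R$ be the open ellipse with foci $\pm1$ whose semiaxes sum to $R$. We use three classical facts.

- **Bernstein approximation.** A function analytic and bounded by 1 on $\mathcal E_R$ is, on $[-1,1]$, within $2R^{-d}/(R-1)$ of a polynomial of degree $d$.
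- **Bernstein growth bound.** A polynomial of degree $d$ bounded by 1 on $[-1,1]$ is bounded by $R^d$ on $\mathcal E_R$.
- **Jackson's theorem.** A 1-Lipschitz function on $[-1,1]$ is within $C/d$ of a polynomial of degree $d$.

**Lemma 1.** *The function $y_I$ extends to a conformal map of $\mathcal D$ onto $\mathcal E_{R_I}$, continuous up to each side of the slits.*

*Proof.* The integral defining $\vartheta_I$ is a Schwarz–Christoffel map with right angles at $-1/\kappa,x_0,x_1,1/\kappa$. It sends the upper half-plane onto the rectangle
$$0<\operatorname{Re}\vartheta<\pi,\qquad-\log R_I<\operatorname{Im}\vartheta<0.$$
The interval $I$ goes to the top side, the two gaps between $I$ and the slits go to the vertical sides, and the slits go to the bottom side. The cosine maps this rectangle conformally onto the upper half of $\mathcal E_{R_I}$, and is real on the first three sides. Reflection across $(-1/\kappa,1/\kappa)$ finishes the proof. ∎

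The vertical sides have equal length, so $\Gamma_I$ can be computed over either gap. As $\kappa\uparrow1$ we get $\Gamma_{[-1,1]}\to\pi/2$ and
$$\Gamma_{I_+}\to\int_{-1}^{\tau}\frac{dx}{(1-x)\sqrt{(\tau-x)(1+x)}}=\frac{\pi}{\sqrt{2(1-\tau)}}.$$
Symmetrically, $\Gamma_{I_-}\to\pi/\sqrt{2(1+\tau)}$. This proves (5).

Let $\mathcal A(\varepsilon)$ consist of the sums of an arbitrary affine function and a function analytic on $\mathcal D$ with modulus at most
$$\varepsilon(1+|z|)^2\big/\min_{c\in[-\kappa,\kappa]}|1+cz|.$$
This envelope is bounded on compact subsets of $\mathcal D$.

**Lemma 2.** *Fix any $0<b'<b$, and put $v=v(\tau,b\log n)$.*

*(i) The weight $w$ has supremum and total variation at most $(\log n)^C$. Also $(2/n)\int w^2\sim v$, and the density $w^2/\int w^2$ concentrates at $\tau$.*

*(ii) Let $f$ equal $f^-$ before $\tau$ and $f^+$ from $\tau$ on, and put $g=f^+-f^-$.*

- *In Model P, if $f^-\in\mathcal A(\varepsilon)$ and $g$ has supremum and Lipschitz constant $O(|\delta|)$ on $[-1,1]$, then $\int wf=g(\tau)+o(|\delta|)+O(\varepsilon n^{-b'})$.*
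- *In Model F, if $f^\pm\in\mathcal A(\varepsilon)$, then $\int wf=g(\tau)+O(\varepsilon n^{-b'})$.*

*(iii) There are functions $q^\pm$, analytic on $\mathcal D$, real on $[-1,1]$ and bounded by $Cn^b$, with $q^+(\tau)-q^-(\tau)=1$. In Model P, $q^+-q^-\equiv1$. The profile $h$ equal to $q^-$ before $\tau$ and $q^+$ from $\tau$ on is bounded by $C$, has variation at most $(\log n)^C$, and satisfies $(n/2)\int h^2\sim1/v$.*

*Proof.* On each side of $\tau$, the weights and profiles are trigonometric polynomials in $\vartheta$ of degree $O(\log n)$, with polylogarithmic coefficients, multiplied by factors of bounded variation. In Model P this uses $|\vartheta'|\sin\vartheta=y'$, which is smooth by Lemma 1. The polylogarithmic bounds follow.

*Model P.* Take $h$ from (2). Parseval's identity gives
$$\int_0^\pi h^2\,d\vartheta=\frac2\pi\sum_{l>d}\frac{\sin^2(l\vartheta_0)}{l^2}\sim\frac1{\pi d}.$$
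Away from the jump,
$$h=\frac1\pi\sum_{l>d}\frac{\sin l(\vartheta_0+\vartheta)+\sin l(\vartheta_0-\vartheta)}{l}.$$
Partial sums of $\sum\sin(lx)/l$ are uniformly bounded. Together with Abel summation, this gives $|h|\le C\min\{1,(d|\vartheta-\vartheta_0|)^{-1}\}$. Thus $h^2$ and $w_0^2$ concentrate at the jump, and
$$\int w_0^2\,dt\ \sim\ \Big(\int h^2dt\Big)^{-1}\sim\ \pi d|\vartheta'(\tau)|\ \sim\ nv/2.$$
The subtracted sum in (2) is $Q\circ y$, where $Q$ has degree at most $d$ and is bounded by $C$ on $[-1,1]$. Set $q^-=-Q\circ y$ and $q^+=1+q^-$. The growth bound gives $|q^\pm|\le CR^d\le Cn^b$, proving (iii).

The function $h$ is orthogonal in $d\vartheta$ to cosine polynomials of degree at most $d$. Hence $w_0$ annihilates polynomials in $y$ of degree at most $d-2$. Apply Bernstein approximation on an ellipse slightly smaller than $\mathcal E_R$. It gives $\int w_0f=O(\varepsilon n^{-b'})$ for every analytic $f$ under the envelope defining $\mathcal A(\varepsilon)$. Applied to $1$ and $t$, this shows $\|w-w_0\|_\infty=O(n^{-b'})$. Part (i) follows, and $\int wf^-=O(\varepsilon n^{-b'})$ for all $f^-\in\mathcal A(\varepsilon)$.

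Next,
$$\int_\tau^1w_0\,dt=\frac{\pi d}{\sin^2\vartheta_0}\int_0^\pi h\,\{h+Q(\cos\vartheta)\}\sin^2\vartheta\,d\vartheta\longrightarrow1.$$
Indeed, only the frequencies $d+1$ and $d+2$ contribute to the part of the integral containing $Q$, so that part is $O(d^{-2})$.

Finally, $\{g(t)-g(\tau)\}1\{t\ge\tau\}$ is $O(|\delta|)$-Lipschitz as a function of $y$. By Jackson's theorem, its integral against $w_0$ is $O(\|w_0\|_1|\delta|/d)=O(|\delta|/\sqrt d)$. Writing $f=f^-+g\,1\{t\ge\tau\}$ proves (ii).

*Model F.* The kernel $K_d$ satisfies $\int K_dQ\,dy=Q(1)$ for $\deg Q\le d$. Moreover
$$\max_{[-1,1]}|K_d|=K_d(1)=\int K_d^2\,dy=(d+1)^2/2.$$
The Christoffel–Darboux identity $(1-y)K_d=(d+1)(P_d-P_{d+1})/2$ gives $\int(1-y)K_d^2\,dy=(d+1)/2$. Hence $K_d^2$ concentrates at $y=1$.

Expanding (1) at the endpoint $\tau$ gives
$$|y_\pm'(\tau)|=\frac{2\pi^2}{\Pi_{I_\pm}^2|I_\pm|(1-\kappa^2\tau^2)}.$$
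Therefore
$$\int_{I_\pm}w_0^2\sim W_\pm:=\tfrac12d_\pm^2|y'_\pm(\tau)|\sim\frac{(b\log n)^2}{\Gamma_{I_\pm}^2|I_\pm|(1-\kappa^2\tau^2)},$$
and $W_-+W_+\sim nv/2$.

The reproducing property and Bernstein approximation give $\int_{I_\pm}w_0f=\pm f(\tau)+O(\varepsilon n^{-b'})$ for analytic $f$ under the envelope. As before, the affine corrections are $O(n^{-b'})$, and (i) and (ii) follow. For (iii) take
$$q^\pm=\pm\frac{W_\pm}{W_-+W_+}\cdot\frac{K_{d_\pm}\circ y_\pm}{K_{d_\pm}(1)}.$$
Then $\int h^2\sim1/(W_-+W_+)$, and the growth bound gives $|q^\pm|\le Cn^b$. ∎

The next lemma puts these functions in the form of a Schur complement.

**Lemma 3.** *Each $q\in\{q^-,q^+\}$ can be written, uniformly on $[-1,1]$, as*
$$q(t)=q(\tau)+q'(\tau)(t-\tau)-(t-\tau)^2\sum_{\nu=1}^G\frac{\mu_\nu}{1+c_\nu t}+O(n^{-2}),$$
*with real $\mu_\nu$ and $c_\nu$, where $G=O(\log n)$, $|c_\nu|\le\kappa$ and $\sum|\mu_\nu|\le Cn^b$.*

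*Proof.* The function
$$r(z)=\frac{q(z)-q(\tau)-q'(\tau)(z-\tau)}{(z-\tau)^2}$$
is analytic on $\mathcal D$ and is $O(1/|z|)$ at infinity. Apply Cauchy's formula, collapse the contour onto the slits, and use $r(\bar z)=\overline{r(z)}$:
$$r(t)=\frac1\pi\int_{|x|\ge1/\kappa}\frac{\operatorname{Im}q(x+i0)}{(x-\tau)^2}\,\frac{dx}{x-t}.$$
The substitution $c=-1/x$ gives $r(t)=-\int(1+ct)^{-1}d\mu(c)$, for a signed measure $\mu$ on $[-\kappa,\kappa]$ of total variation at most $Cn^b$.

By Carathéodory's theorem, each of the positive and negative parts of $\mu$ can be replaced by a positive measure with at most $G_0+1$ atoms and the same moments of orders $0,\dots,G_0$. Expanding $(1+ct)^{-1}$ as a geometric series shows that the error is $O(n^b\kappa^{G_0})$. Take $G_0$ to be a large multiple of $\log n$. ∎

### B Proofs of the Upper Bounds

Assume first that $\kappa<1$. Paths in $\mathcal U$ then have spectrum bounded away from zero and infinity on $[-1,1]$. Diagonalizing $A^{-1/2}BA^{-1/2}$ gives
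$$\|\Sigma(z)\|_2\le\rho\big/\min_{c\in[-\kappa,\kappa]}|1+cz|,\qquad z\in\mathcal D.\tag{6}$$
We treat the null as the case $\Theta^+=\Theta^-$, $\delta=0$.

**Step 1: the column estimates.** Let $a<1$, and consider either side. The matrix $H=E\widehat H$ has spectrum in $[c,C]$, because the times used are spread over an interval of fixed length. The vector $\gamma=(A_j,B_j)$ has bounded Euclidean norm and satisfies $H\gamma=(e_j,\bar te_j)$.

By Bernstein's inequality, with probability tending to one, $\gamma$ is feasible in (3) for every $j$. Let $S=\lceil s_*\rceil$. The same inequality and a net on each support give, with probability tending to one,
$$|x^T(\widehat H-H)x|\le\zeta_n:=C\sqrt{S\log(np)/n'}=o(1)$$
for all $2S$-sparse unit vectors $x$. By Loh and Wainwright (2012, Lemma 12), such a bound implies
$$|x^T(\widehat H-H)x|\le27\zeta_n(\|x\|_2^2+\|x\|_1^2/S)\quad\text{for all }x.$$

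Take $x=\hat\gamma-\gamma$. Since $\|\hat\gamma\|_1\le\|\gamma\|_1$, we have both $\|x\|_1\le2\sqrt{2s}\|x\|_2$ and $\|x\|_1\le4M$. Whether $s_*=s$ or $s_*=M\sqrt n$, it follows that
$$\|x\|_1\le C\sqrt{s_*}\big(\|x\|_2+\sqrt{s_*/n}\big).$$
Feasibility gives $x^T\widehat Hx\le2\lambda\|x\|_1$. Combining these inequalities yields
$$\|x\|_2^2\le\varepsilon:=Cs_*\lambda^2=n^{a-1+o(1)}.$$
We condition on the frames set aside and assume this bound for all $j$. When $a=1$, put $\varepsilon=1$.

**Step 2: the mean.** Let $f^\pm(t)$ be the mean of the response at time $t$ under $\Theta^\pm$, using $\hat\theta^\pm$ when $a<1$. Put $g=f^+-f^-$. Let $\sigma^2$ be the left limit at $\tau$ of the response variance. It lies in $[c,C]$. We claim that
$$|g(\tau)|\ge c|\delta|,\qquad\text{and}\qquad |g(\tau)|/\sigma\ge(1-o(1))|\Delta|\ \text{ if }\delta\to0.\tag{7}$$

*Case $a=1$.* Here $f^\pm=\Sigma^\pm_{jk}\in\mathcal A(C)$ by (6). Along the segment from $\Theta^-(\tau)$ to $\Theta^+(\tau)$, the derivative of $\Sigma_{jk}$ in the direction $J$ is $-(\Sigma_{jj}\Sigma_{kk}+\Sigma_{jk}^2)$. At the starting point this equals $-\sigma^2$, and $\sigma^2\ge1/(\Theta^-_{jj}\Theta^-_{kk})$. This proves (7).

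*Case $a<1$.* On either side,
$$f=\Theta_{jk}-(\hat\theta_j-\Theta_j)^T\Sigma(\hat\theta_k-\Theta_k).$$
Thus $f^-\in\mathcal A(C\varepsilon)$ and $f^+\in\mathcal A(C\varepsilon+C\delta^2)$. At $\tau$ the column estimates agree and $\Sigma^--\Sigma^+=\delta\Sigma^-J\Sigma^+$. Hence
$$g(\tau)=\delta\,\hat\theta_j^T\Sigma^-J\Sigma^+\hat\theta_k=\delta\{1-\delta\Sigma^+_{jk}+o(1)\}.$$
Also,
$$0<\det(\Theta^-\Sigma^+)=\det(I-\delta J\Sigma^+)\le1-2\delta\Sigma_{jk}^+,$$
so $\delta\Sigma^+_{jk}<\frac12$. Since $\sigma^2=\Theta^-_{jj}\Theta^-_{kk}+(\Theta^-_{jk})^2+o(1)$, (7) follows.

In both cases $g(\tau)=0$ under the null. In Model P, the identity $\Sigma^--\Sigma^+=\delta\Sigma^-J\Sigma^+$ holds at every $t$, so $g$ has supremum and Lipschitz constant $O(|\delta|)$. Lemma 2(ii) therefore applies in both models.

Let $n_1\sim n$ be the number of retained frames, and put $D=(2/n_1)\sum w(t_i)Y_i$. The empirical distribution function of the retained times is within $O(1/n)$ of the uniform one. Thus Riemann sums of functions with polylogarithmic variation have error $n^{-1+o(1)}$. Choosing $b'\in(a-\frac12,b)$ gives
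$$ED=g(\tau)+o(|\delta|)+O(n^{-1/2-c}).\tag{8}$$

**Step 3: the fluctuations.** Put $v=v(\tau,b\log n)$. By Lemma 2(i), $(2/n_1)^2\sum w(t_i)^2\sim v$ and $\operatorname{Var}D\le Cv$. If $\delta\to0$, concentration of $w^2$ at $\tau$ gives $\operatorname{Var}D\sim\sigma^2v$.

The responses are independent Gaussian quadratic forms, up to additive constants, with bounded variances. Their coefficients in $D$ are at most $n^{-1+o(1)}$. Lyapunov's central limit theorem therefore applies. Under the null, Bernstein's inequality gives
$$P(|D-ED|>x\sigma\sqrt v)\le2e^{-(1-o(1))x^2/2}\qquad\text{for }x=n^{o(1)}.\tag{9}$$
Truncation at $n^{1/10}$ and Hoeffding's inequality show that $\hat\sigma^2=\sigma^2+o(1)$, except with probability $e^{-n^c}$. Since $\log p=n^{o(1)}$, this holds simultaneously for all edges and candidate times.

**Step 4: conclusion.** By (8), $T_{jk}(\tau)$ is asymptotically standard normal, uniformly over the null. Along alternatives with $\delta\to0$, $(\hat\sigma/\sigma)T_{jk}(\tau)$ is an asymptotically standard normal variable plus a shift. By (7) and (8), the shift has modulus at least $(1-o(1))|\Delta|/\sqrt v-o(1)$. If $\delta$ stays away from zero, then $|T_{jk}(\tau)|\ge n^{1/2-o(1)}$ with probability tending to one. Passing to subsequences makes these conclusions uniform.

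Use the two-sided normal critical value for a level $\alpha'<\alpha$. Letting $\alpha'\uparrow\alpha$ and $b\downarrow a-\frac12$ shows that the minimax power in Theorem 1 has at least the stated limit.

For Theorem 2(a), use the critical value $(1+\eta/4)\{2\log(p^2|\mathcal T|)\}^{1/2}$ and take $b$ close to $a-\frac12$. The size tends to zero by (8), (9) and a union bound. The power tends to one by the bound on the shift.

For $\kappa=1$, restrict and rescale time as in Section 2. This replaces $(\kappa,n,\tau)$ by $(\kappa'',\kappa''n+O(1),\tau/\kappa'')$. Let $\kappa''\uparrow1$ and use (5). ∎

### C Proofs of the Lower Bounds

Fix $\kappa'\in(0,\kappa)$ and $0<b<a-\frac12$. Apply Lemmas 2 and 3 with $\kappa'$ in place of $\kappa$, and write $v'$ for the resulting value of $v(\tau,b\log n)$. The limit of $v'/v_n(\tau)$ tends to one as $\kappa'\uparrow\kappa$ and $b\uparrow a-\frac12$. All jumps used below have size $|\delta|=n^{-1/2+o(1)}$.

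Multiply the expansions in Lemma 3 by $\delta$:
$$\delta q^\pm(t)=\ell^\pm(t)-(t-\tau)^2\sum_{\nu=1}^G\frac{\mu_\nu^\pm}{1+c_\nu t}+O(n^{-2}).\tag{10}$$
The functions $\ell^\pm$ are affine, and $\ell^+(\tau)-\ell^-(\tau)=\delta$. Their coefficients are $O(|\delta|n^b)=o(1)$ by Cauchy's estimate.

In Model P we use the same atoms and masses on both sides, and $\ell^+-\ell^-\equiv\delta$. In Model F we list the atoms of the two sides separately, giving each mass zero on the other side. In either case $G=O(\log n)$, and there are $\varepsilon_\nu\ge0$ with
$$\mu_\nu^\pm\in\{\varepsilon_\nu,-\varepsilon_\nu,0\},\qquad\varepsilon:=\sum_\nu\varepsilon_\nu\le n^{b-1/2+o(1)}.$$

**Step 1: the priors.** Split the nodes into $m$ target nodes $U_1,\dots,U_m$, groups $Z_1,\dots,Z_G$ of $N=\lfloor p/(2G)\rfloor$ nodes each, and a remainder of isolated standard normal nodes. All nodes are observed.

Independently for each group, draw orthonormal vectors $u_{\nu1},\dots,u_{\nu m}\in\mathbb R^N$ as follows.

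- With no sparsity, take a uniformly distributed orthonormal frame, with $m=\lfloor N/2\rfloor$.
- Otherwise, let $s'=\lfloor s_*/(2G)\rfloor$ and $m=\lfloor N/(2s')\rfloor$. Choose disjoint supports of size $s'$ uniformly, and fill them with independent uniform signs divided by $\sqrt{s'}$.

In both cases $\log m\sim\log p_*$. The null path has blocks
$$\Theta_{UU}=I,\qquad\Theta_{Z_\nu Z_\nu}=(1+c_\nu t)I,\qquad\Theta_{Z_\nu U_l}=-(t-\tau)\sqrt{\varepsilon_\nu}\,u_{\nu l},$$
with no edges between groups.

For a pair $(j,k)$ of target nodes, obtain $\Theta^\pm$ by two changes. First, set the $(j,k)$ and $(k,j)$ entries to $\ell^\pm(t)$. Second, replace $u_{\nu k}$ by $\operatorname{sign}(\mu_\nu^\pm)u_{\nu j}$ whenever $\mu_\nu^\pm\ne0$.

All these paths are affine. In operator norm, $A=I+o(1)$ and $\|B\|_2\le\kappa'+o(1)$. In the second scheme, each column has at most $2+Gs'\le s$ nonzero entries. Its $\ell_1$ norm is at most $C+C\sqrt{s_*\varepsilon}=o(s_*/\sqrt n)$, and $s_*/\sqrt n\le M$. Thus all the paths lie in $\mathcal U$ for large $n$.

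The edges to the groups vanish at $\tau$, so $\Theta^+(\tau)-\Theta^-(\tau)=\delta J$. In Model P this identity holds at every $t$.

**Step 2: the target nodes.** Take the Schur complement of the $Z$ blocks. Under the null, the marginal precision matrix of $U$ is $\phi(t)I$, where
$$\phi(t)=1-(t-\tau)^2\sum_\nu\frac{\varepsilon_\nu}{1+c_\nu t}=1+o(1).$$
Under the alternative, (10) shows that it is
$$\phi(t)I+\{\delta h(t)+O(n^{-2})\}J.\tag{11}$$
The step of height $\delta$ has been replaced by the narrow profile $\delta h$. Neither marginal law depends on the vectors $u_{\nu l}$. Let $\mathbb Q_0$ and $\mathbb Q_{jk}$ be the corresponding laws of the whole target sample.

**Step 3: the other nodes carry no information asymptotically.** Condition on the target sample. By Step 2, the vectors $u_{\nu l}$ keep their prior law. Multiply the $i$th observation of group $\nu$ by $\sqrt{1+c_\nu t_i}$. Under the null, the resulting $N\times n$ matrix is
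$$\sum_{l=1}^mu_{\nu l}\zeta_{\nu l}^T+\text{standard Gaussian noise},\qquad(\zeta_{\nu l})_i=\frac{(t_i-\tau)\sqrt{\varepsilon_\nu}\,U_{il}}{\sqrt{1+c_\nu t_i}}.$$
Under the alternative it has the same form, with only $\zeta_{\nu j}$ and $\zeta_{\nu k}$ changed. Some coordinates of the latter are moved, with a sign, and added to the former.

With $\mathbb Q_{jk}$-probability tending to one, $\sum_i(U_{ij}^2+U_{ik}^2)\le4n$. On this event, each of these two vectors, before and after the change, satisfies
$$\|\zeta\|_2^2\le Cn\varepsilon\le n^{b+1/2+o(1)}.$$
In the second scheme this is at most $s'$.

Consider deleting one such term $u\zeta^T$, conditionally on all the other directions. The $\chi^2$ divergence of the mixture from the law without the term is
$$E\exp(\|\zeta\|_2^2\langle u,u'\rangle)-1,$$
where $u'$ is a conditionally independent copy of $u$.

In the first scheme, $u$ is uniform on the unit sphere of a subspace of dimension at least $N/2$. The expectation is then at most $\exp(\|\zeta\|_2^4/N)$.

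In the second scheme, the support of $u$ is uniform among $N'\ge N/2$ unused coordinates. The overlap of two supports is hypergeometric, and is dominated in convex order by $\mathrm{Bin}(s',s'/N')$. Averaging over signs bounds the expectation by
$$\exp\Big[\frac{s'^2}{N'}\big\{\cosh(\|\zeta\|_2^2/s')-1\big\}\Big]\le\exp(2\|\zeta\|_2^4/N).$$

Each deletion therefore costs at most $Cn\varepsilon/\sqrt N$ in total variation. Deleting the $j$ and $k$ terms from every group makes the null and alternative conditional laws equal. Their distance is thus at most
$$CGn\varepsilon/\sqrt N\le n^{b+1/2-a+o(1)}\to0,$$
where we used $p\ge s_*^2$.

Given any test, average it over the null conditional law of the non-target nodes. The result is a test based on the target sample alone. Its rejection probability under $\mathbb Q_0$ equals that of the original test under the null prior. Its power under $\mathbb Q_{jk}$ differs from the original average power by $o(1)$, uniformly in $(j,k)$. It remains to study $\mathbb Q_0$ and $\mathbb Q_{jk}$.

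**Step 4: proof of Theorem 1.** Place the given edge among the target nodes. Multiply the $i$th target observation by $\sqrt{\phi(t_i)}$, keeping the notation $U$. The null precision is now $I$, and by (11) the alternative precision is $I+x_iJ$. Lemma 2(iii) gives
$$\max_i|x_i|\le C|\delta|,\qquad\Lambda^2:=\sum_ix_i^2\sim\delta^2/v'.$$
The log likelihood ratio is
$$\log\mathcal L_{jk}=\sum_i\big\{-x_iU_{ij}U_{ik}+\tfrac12\log(1-x_i^2)\big\}.$$

In the construction, $\Delta=\delta/\sqrt{1+\delta^2q^-(\tau)^2}\sim\delta$. Choose $|\delta|$ so that $|\Delta|=x\sqrt{v_n(\tau)}$, and give $\delta$ a uniform random sign. Then $\Lambda\to x'=x\lim\sqrt{v_n(\tau)/v'}$.

By the central limit theorem, the mixture likelihood ratio converges in law under $\mathbb Q_0$ to $e^{-x'^2/2}\cosh(x'\xi)$, with $\xi$ standard normal. The limit has mean one, so the sequence is uniformly integrable. By the Neyman–Pearson lemma, the limiting average power at level $\alpha$ is at most $\Phi(x'-z)+\Phi(-x'-z)$.

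Let $\kappa'\uparrow\kappa$ and $b\uparrow a-\frac12$, so that $x'\to x$. Together with Section B, this proves Theorem 1. ∎

**Step 5: proof of Theorem 2(b).** Choose $\delta>0$ so that $\Delta=(1-\eta)\sqrt{4v_n(\tau)\log p_*}$, and draw the pair uniformly among the target nodes. Take $\kappa'$ and $b$ close enough to their limits that $\Lambda^2\le4(1-\eta)\log m$ for large $n$. We also have $\Lambda\to\infty$ and $\sum x_i^4\to0$.

Under $\mathbb Q_{jk}$, the log likelihood ratio has mean $(1+o(1))\Lambda^2/2$ and variance $O(\Lambda^2)$. Define
$$\widetilde{\mathcal L}_{jk}=\mathcal L_{jk}\,1\{\log\mathcal L_{jk}\le(1+\eta)\Lambda^2/2\}.$$
Chebyshev's inequality gives $E_0\widetilde{\mathcal L}_{jk}\to1$. Moreover
$$E_0\widetilde{\mathcal L}_{jk}^2\le e^{(1+\eta)\Lambda^2/2}\le m^{2(1-\eta^2)}=o(m^2).$$
Likelihood ratios of disjoint pairs are independent under $\mathbb Q_0$. For two pairs sharing one node,
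$$E_0\mathcal L_{jk}\mathcal L_{jk'}=\prod_i\frac{1-x_i^2}{\sqrt{1-2x_i^2}}=\exp\Big\{O\Big(\sum_ix_i^4\Big)\Big\}=1+o(1).$$
Truncation can only decrease these products. Hence the average of $\widetilde{\mathcal L}_{jk}$ over the $\binom m2$ pairs tends to one in $L^2(\mathbb Q_0)$.

The average of $\mathcal L_{jk}$ is at least as large and has mean one, so it tends to one in $L^1(\mathbb Q_0)$. The null and the mixed alternative therefore have total variation distance $o(1)$. With Step 3, this proves Theorem 2(b). ∎
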